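# How Many Best-Response Teammates Can Be Led? Two-Action Teams with Low-Order Payoffs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agmon and Stone showed that two best-response agents can keep a team from its optimal joint action, even if every other member is an ad hoc agent. We ask what happens when the designer chooses which members are ad hoc and the payoff is a sum of terms involving few agents each. We consider $N$ agents with two actions each, a unique optimum, and teammates that simultaneously best respond to the previous joint action.

If the terms involve boundedly many agents and the payoffs are polynomially bounded integers, some set of $\Omega(N/\log N)$ teammates can be led to the optimum from every start in a single round. We determine the worst case for one round up to a constant factor, in terms of the spread of the payoffs. For pairwise terms, $\Omega(N/\log N)$ teammates can be led in at most $N$ rounds with no restriction on the payoff values. In contrast, ad hoc agents that simply play their part of the optimum can lead only $\Theta(\log N)$ teammates in the worst pairwise team. Whether a constant fraction of every pairwise team can be led remains open.

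**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, best response, coordination graphs, VC dimension

## 1. INTRODUCTION

An agent that cannot reprogram its teammates may still influence them through its actions. Stone *et al.* [14] studied how to lead one best-response teammate in this way. Agmon and Stone [2] extended the problem to larger teams with several ad hoc agents. Their Corollary 2 is a strong negative result: once two best-response agents remain, the optimum may be unreachable.

Consider, however, the operator of a large fleet of robots who can replace the controllers of some of them. The operator decides which robots to modify. Moreover, the fleet's utility is rarely an arbitrary table. Usually it is a sum of contributions from pairs or small groups, as in a coordination graph [7]. How many robots can keep their old controllers, if the fleet must reach its optimum from any starting point?

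The difficulty is that the agents move simultaneously and their interactions have both signs. An action that corrects one teammate may mislead another. With two actions per agent and a unique optimum, we prove the following worst-case bounds on the number of teammates that can be led.

| Payoff | Method of leading | Teammates |
|---|---|---|
| arbitrary | any | $1$ |
| terms of fixed size $d\ge2$, spread at most $W\in[2,2^N]$ | one round | $\Theta(N/\log W)$ |
| pairwise terms, any values | any | $\Omega(N/\log N)$, at most $\lceil N/2\rceil$ |
| pairwise terms, any values | always play the optimal action | $\Theta(\log N)$ |

The spread, defined below, is polynomial when the payoffs are polynomially bounded integers. The last two rows show that being willing to play suboptimal actions can increase exponentially the number of teammates that can be led.

Our main tool is a *reset lemma*. If each agent's incentive is a low-degree polynomial that favors the optimum on average, then a constant fraction of the agents can be corrected all at once, whatever they are currently playing.

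## 2. PROBLEM DESCRIPTION

A team is a set $V$ of $N\ge2$ agents with actions $0$ and $1$ and a common payoff $M$. The maximal payoff $m^*$ is attained at a unique joint action, which we relabel as all zeros. An agent that plays $1$ *deviates*. We identify a joint action with its set $Y$ of deviators.

As in [2], the *cost* is $C(Y)=m^*-M(Y)$. Thus $C(\emptyset)=0$, and $C(Y)>0$ otherwise. Let
$$\Delta_i(Y)=C(Y\cup\{i\})-C(Y\setminus\{i\}).$$
After observing $Y$, a best-response agent $i$ plays $0$ if $\Delta_i(Y)>0$ and plays $1$ if $\Delta_i(Y)<0$. Ties are broken by a known deterministic rule, and our results hold for every such rule.

The designer chooses a set $F$ of *followers*, who best respond simultaneously in every round. The other agents are coordinated ad hoc agents, or *leaders*. They know $M$, so they can predict the followers' actions in the current round from the preceding joint action.

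**Definition.** A set $F$ is *leadable in $T$ rounds* if, for all follower actions in round 1, the leaders can play rounds $1,\dots,T$ so that every follower plays $0$ in round $T+1$. It is *leadable* if this holds for some $T$. It is *leadable by example* if the leaders can achieve this while always playing $0$.

Once all followers play $0$, the leaders do the same, and the team receives $m^*$ forever.

A single follower is always leadable. For general payoffs nothing more is true, even though we may choose $F$. Take $C(Y)=N+1-|Y|$ for $Y\ne\emptyset$. Any two deviating followers then keep each other deviating.

A team has *order $d$* if $M$ is a sum of terms, each depending on at most $d$ agents. Equivalently, $C$ is a multilinear polynomial of degree at most $d$. A team of order 2 is *pairwise*, and its cost has the form
$$C(Y)=\sum_{i\in Y}c_i+\sum_{\{i,j\}\subseteq Y}q_{ij},\qquad \Delta_i(Y)=c_i+\sum_{j\in Y\setminus\{i\}}q_{ij}.$$
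Positivity of $C$ implies $c_i>0$ and $q_{ij}>-c_i-c_j$.

A team has *spread at most $W$* if $C(Y)\le W\,N\,C(\{i\})$ for all $Y$ and $i$. Integer payoffs in $[0,N^b]$ have spread at most $N^b$.

## 3. LEADING A TEAM IN ONE ROUND

**Theorem 1.** *Fix $d\ge2$, and let $2\le W\le 2^N$.*

*(a) Every team of order $d$ and spread at most $W$ has a set of $\Omega_d(N/\log W)$ agents that is leadable in one round.*

*(b) There is a pairwise team of spread at most $W$ in which, for every $T$, each set leadable in $T$ rounds has at most $2T\lceil N/\lfloor\log_2W\rfloor\rceil$ agents.*

We first show that a favorable incentive on average is enough for leading. We then find a large group in which every agent has such an incentive.

### 3.1 Resetting a Constant Fraction of a Group

We use three known facts.

- **One-inclusion prediction** [8]. If $Z\subseteq\{0,1\}^J$ has VC dimension at most $D$, there is a rule that guesses $z_i$ from $i$ and $z_{J\setminus\{i\}}$ and, for each $z\in Z$, is wrong for at most $D$ indices $i$.
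- **Hypercontractivity** [12, Theorem 9.21]. A polynomial $g$ of degree at most $d$ on the uniform cube satisfies $\|g\|_p\le(p-1)^{d/2}\|g\|_2$ for $p\ge2$.
- **The maximal inequality** [10]. For $m$ vectors $v$ of Euclidean norm at most $r$ and independent uniform signs $\chi$, we have $\mathbb E\max_v\langle v,\chi\rangle\le r\sqrt{2\ln m}$.

**Lemma 2 (Reset).** *For every $d$ there is $\kappa>0$ with the following property. Let $|U|=n\ge1$. For each $i\in U$, let $g_i$ be a polynomial on $\{0,1\}^U$ of degree at most $d$ that does not depend on $y_i$ and has positive mean under the uniform distribution. Then there is $F\subseteq U$ with $|F|\ge\kappa n$ such that*

> *(R) every $\sigma\in\{0,1\}^F$ extends to some $y\in\{0,1\}^U$ with $g_i(y)>0$ for all $i\in F$.*

*Proof.* Let $D$ be the largest size of a set satisfying (R), and let $P(y)=\{i:g_i(y)>0\}$. For nonempty $H\subseteq\{0,1\}^U$ and uniform $y$, define
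$$\operatorname{err}(H)=\mathbb E_y\min_{h\in H}\bigl|\{i\in P(y):h_i\ne y_i\}\bigr|.$$
We show that small $D$ gives a small set $H$ with small error, and then that no such $H$ exists.

*Step 1. For each $\rho\in(0,1)$ there is $H$ with $|H|\le4^{3\rho n}$ and $\operatorname{err}(H)\le3D/\rho$.*

For $J\subseteq U$, let $Z_J=\{y_J:J\subseteq P(y)\}$. Any set shattered by $Z_J$ satisfies (R), so $Z_J$ has VC dimension at most $D$. Fix a one-inclusion rule for each $Z_J$, letting it guess arbitrarily on inputs inconsistent with $Z_J$.

Choose $R\subseteq U$ by including each element independently with probability $\rho$. Given $y$, define $h$ as follows. For $i\in R$, put $h_i=y_i$. For $i\notin R$, let $h_i$ be the guess for coordinate $i$ made by the rule for $J=(R\cap P(y))\cup\{i\}$ from $y_{R\cap P(y)}$. For fixed $R$, the vector $h$ is determined by $R\cap P(y)$ and $y_R$. It therefore ranges over a set $H_R$ of size at most $4^{|R|}$.

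Fix $y$. For $i\in P(y)$, let $e_i$ be the probability that the rule for $(R\cap P(y))\cup\{i\}$ guesses coordinate $i$ wrongly from the other coordinates. This event is independent of whether $i\in R$. The rule for $R\cap P(y)$ makes at most $D$ errors on $y$, so $\rho\sum_ie_i\le D$. Hence the expected number of errors of $h$ on $P(y)$ is $(1-\rho)\sum_ie_i\le D/\rho$.

Averaging over $y$ gives $\mathbb E_R\operatorname{err}(H_R)\le D/\rho$. By Markov's inequality, some $R$ has both $|R|\le3\rho n$ and $\operatorname{err}(H_R)\le3D/\rho$.

*Step 2. Let $K=9^d$. There is $\varepsilon=\varepsilon(d)\in(0,1)$ such that $|H|\le e^{\varepsilon n}$ implies $\operatorname{err}(H)\ge n/(32K)$.*

We first bound the indicator of $g_i>0$ from below by a polynomial $f_i$. If $g_i$ is constant, put $f_i=1$. Otherwise put
$$u=\frac{g_i-\mathbb Eg_i}{\sqrt{2K\operatorname{Var}g_i}},\qquad f_i=\frac{u+u^2-u^4}{2}.$$
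The last expression is at most $1$ for all $u$, and at most $0$ for $u\le0$. Since $\mathbb Eg_i>0$, it follows that $f_i\le\mathbf 1[g_i>0]$.

We have $\mathbb Eu=0$ and $\mathbb Eu^2=1/(2K)$, and hypercontractivity gives $\mathbb Eu^4\le1/(4K)$. Thus $\mathbb Ef_i\ge1/(8K)$. The polynomial $f_i$ has degree at most $4d$ and does not depend on $y_i$. By hypercontractivity again, $\|f_i\|_2\le L$ for some $L=L(d)$.

Write $\chi_i=2y_i-1$ and $\eta_i=2h_i-1$, so that $\mathbf 1[h_i\ne y_i]=(1-\eta_i\chi_i)/2$. Then
$$\operatorname{err}(H)\ge\frac n{16K}-\frac12\,\mathbb E_y\max_{h\in H}\sum_i\eta_i\chi_if_i.\tag{1}$$

To bound the maximum, choose $B\subseteq U$ by including each element independently with probability $\tau$. Let $f_i^B=\mathbb E[f_i\mid y_{U\setminus B}]$ and $\tilde f_i=\mathbb E_Bf_i^B$. Passing from $f_i$ to $\tilde f_i$ multiplies each Fourier coefficient of degree $k$ by $(1-\tau)^k$. Therefore $\|f_i-\tilde f_i\|_2\le4d\tau L$.

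Because $f_i$ does not depend on $y_i$, the function $f_i^B$ does not depend on whether $i\in B$. Consequently,
$$\sum_i\eta_i\chi_i\tilde f_i=\frac1\tau\,\mathbb E_B\sum_{i\in B}\eta_i\chi_if_i^B.$$
Given $B$ and $y_{U\setminus B}$, the $f_i^B$ are constants, and the $\chi_i$ with $i\in B$ are independent uniform signs. Apply the maximal inequality conditionally, and then use Jensen's inequality and $\|f_i^B\|_2\le L$. We obtain
$$\mathbb E_y\max_{h\in H}\sum_i\eta_i\chi_if_i\le nL\Bigl(4d\tau+\frac{\sqrt{2\varepsilon}}\tau\Bigr).$$
Choose $\tau$ and then $\varepsilon$, depending only on $d$, so that this is at most $n/(16K)$. Now (1) proves Step 2.

Finally, take $\rho=\varepsilon/5$, so that $4^{3\rho n}\le e^{\varepsilon n}$. The two steps give $D\ge\rho n/(96K)$. $\square$

### 3.2 Finding a Large Group

**Lemma 3.** *Let $G\ge0$ be a set function of degree at most $d$ on an $n$-element set, with $G(\emptyset)=0$. Suppose that $W\ge2$, and that $G(\{i\})>0$ and $G(Y)\le Wn\,G(\{i\})$ for all $i$ and $Y$. Then there is a set $S$ of size $\Omega_d(n/\log W)$ such that $G(S\setminus\{i\})<G(S)$ for every $i\in S$.*

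*Proof.* We use the block-sensitivity argument of Nisan and Szegedy [11]. For disjoint sets $T_1,\dots,T_r\subseteq U$, we claim that
$$\sum_jG(T_j)\le d^2\max_{Y\subseteq U}G(Y).\tag{2}$$
Select each $T_j$ independently with probability $s$, and let $p(s)$ be the expected value of $G$ on the union of the selected sets. The polynomial $p$ has degree at most $d$. On $[0,1]$ it lies between $0$ and the maximum in (2), and $p'(0)=\sum_jG(T_j)$. Markov's inequality for polynomials, which bounds $|p'|$ on $[0,1]$ by $d^2(\max p-\min p)$, proves (2).

Let $U_1$ be the whole set. While $U_t\ne\emptyset$, choose an inclusion-minimal maximizer $S_t$ of $G$ among the subsets of $U_t$. Put $\mu_t=G(S_t)>0$ and $U_{t+1}=U_t\setminus S_t$. By minimality, every $S_t$ has the required decrease property. It remains to show that one of them is large.

By (2), the tail sum $R_t=\sum_{u\ge t}\mu_u$ is at most $d^2\mu_t$. Hence $R_{t+1}\le(1-d^{-2})R_t$, and
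$$\mu_t\le d^2\mu_1e^{-(t-1)/d^2}.$$
If $|U_t|\ge n/2$, applying (2) to the singletons of $U_t$ gives $d^2\mu_t\ge\mu_1/(2W)$. This forces $t\le1+d^2\ln(2d^4W)$. So at most this many of the sets $S_t$ cover half of the elements. $\square$

### 3.3 Proof of Theorem 1

*Proof.* (a) Let $G(S)$ be the average of $C$ over the subsets of $S$. This function has degree at most $d$, and $G(\{i\})=C(\{i\})/2$. Lemma 3 therefore applies with $2W$ in place of $W$. For the resulting set $S$ and each $i\in S$,
$$\tfrac12\,\mathbb E_{Y\subseteq S}\,\Delta_i(Y)=G(S)-G(S\setminus\{i\})>0.$$
Apply Lemma 2 to the functions $\Delta_i$ restricted to subsets of $S$, obtaining $F$. Whatever the followers play, the leaders in $S$ supply the extension given by (R), and the other leaders play $0$. Every follower then responds with $0$.

(b) Put $k=\lfloor\log_2W\rfloor$ and $L=\lceil N/k\rceil$. Divide the agents into groups $1,\dots,k$ of size at most $L$. Give an agent in group $t$ the cost $c_i=2^{-t}$. For agents in groups $t<u$, put $q_{ij}=-2^{-u}/L$. Within a group, put $q_{ij}=0$.

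Charge each interaction to its agent in the earlier group. An agent in group $t$ is charged less than $2^{-t}$, so nonempty sets have positive cost. All costs are at most $N/2$, so the spread is at most $W$.

An agent responds with $1$ whenever more than $L$ agents in earlier groups deviate. List the followers by group, and let all of them deviate initially. Suppose that all but possibly the first $r$ deviate in some round. A follower in position $p>r+2L$ sees at least $p-L-r>L$ deviators in earlier groups, so it deviates in the next round. After $T$ rounds, every follower beyond position $2LT$ still deviates. $\square$

## 4. LEADING A TEAM WITH ARBITRARY PAIRWISE PAYOFFS

By Theorem 1(b), a large spread rules out fast leading. For pairwise teams, additional rounds remove the dependence on the spread.

**Theorem 4.** *Every pairwise team has a set of $\Omega(N/\log N)$ agents that is leadable in at most $N$ rounds. Some pairwise teams have no leadable set of more than $\lceil N/2\rceil$ agents.*

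We divide part of the team into layers and correct one layer per round. The layers must be chosen so that correcting a later one does not disturb an earlier one.

### 4.1 Constructing the Layers

Say that $i$ and $j$ *clash* if $q_{ij}>N^3\max(c_i,c_j)$. Repeatedly match a clashing pair of unmatched agents with the largest $q_{ij}$, until no such pair remains.

A *unit* is a matched pair or an unmatched agent. The *head* of a pair is a member with the larger $c_i$, and the other member is its *partner*. An unmatched agent is its own head. Write $\mu(X)=\max_{Y\subseteq X}C(Y)$.

**Lemma 5.** *There are disjoint nonempty families of units $\mathcal X_1,\dots,\mathcal X_r$, with agent sets $X_1,\dots,X_r$, and a number $\alpha>0$ such that:*

1. *Every head $i$ in $\mathcal X_t$ has $c_i\ge\mu(X_{t+1}\cup\dots\cup X_r)$.*
2. *Every subfamily $\mathcal X'\subseteq\mathcal X_t$, with agent set $X'$, has a set $F'$ of at least $\alpha|\mathcal X'|$ heads with the following property. For each $\sigma\subseteq F'$ there is $Y\subseteq X'$ such that $Y\cap F'=\sigma$ and $\Delta_i(Y)>c_i/2$ for all $i\in F'$.*
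3. *$\alpha\sum_t|\mathcal X_t|=\Omega(N/\log N)$.*

*Proof.* Note that a cost $C(Y)$ has at most $N^2$ terms.

*Case 1: at least $N/2$ agents are unmatched.* No two of them clash. Give agent $i$ the level $\lfloor\log_Nc_i\rfloor$. A set of unmatched agents with levels at most $\ell$ has all terms at most $N^{\ell+4}$, so its cost is at most $N^{\ell+6}$.

Keep the most populous residue class of levels modulo 6, which contains at least $N/12$ agents. Its nonempty levels, in decreasing order, are the layers. Property 1 follows from the cost bound.

For a nonempty subset $X'$ of one layer, apply Lemma 3 to $C$ on $X'$, with $W=N^6$. This gives $S\subseteq X'$ of size $\Omega(|X'|/\log N)$ with $\Delta_i(S)>0$ for all $i\in S$. Over the subsets of $S$, the function $g_i=\Delta_i-c_i/2$ has mean $\Delta_i(S)/2>0$. Lemma 2 now gives Property 2 with $\alpha=\Omega(1/\log N)$, and Property 3 follows.

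*Case 2: there are $n>N/4$ matched pairs.* To a pair with head $i$ and partner $j$, assign the integer interval
$$\{k\in\mathbb Z:\ c_i\le N^k\le q_{ij}/N^2\}.$$
It is nonempty because the pair clashes.

We use the standard interval-tree decomposition. Choose an integer $x$ that is a median of the left endpoints, so that at most half of the intervals lie entirely to its left and at most half entirely to its right. The intervals containing $x$ form a group. Recurse on each side.

There are at most $1+\log_2n$ depths, and groups at the same depth occupy disjoint ranges. Select the depth containing the most intervals. Then keep every sixth group at that depth, using the best of the six offsets. The remaining groups, from right to left, are the layers. They contain $\Omega(N/\log N)$ pairs. Intervals in one layer share a point, and intervals in different layers are at distance at least 6.

For Property 2, take $\alpha=1$ and let $F'$ consist of all heads in $\mathcal X'$. Let $Y$ consist of $\sigma$ and all partners in $\mathcal X'$. If $k$ is a common point of the layer's intervals, every interaction within the layer exceeds $-2N^k$. Therefore
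$$\Delta_i(Y)\ge c_i+N^{k+2}-2(N-2)N^k>c_i\qquad(i\in F').$$

For Property 1, let $t<r$, and let $b$ be the largest integer in any interval of a later layer. Agents in later layers have individual costs at most $N^b$, and their matched interactions are less than $N^{b+3}$. Any other interaction between two of these agents is also at most $N^{b+3}$. This is immediate if they do not clash. If they clash, both were unmatched when the first of their two pairs was selected, so the greedy rule gives the bound.

Thus $\mu(X_{t+1}\cup\dots\cup X_r)\le N^{b+5}$. The interval of a head $i$ in layer $t$ starts at $b+6$ or later, so $c_i>N^{b+5}$. $\square$

### 4.2 Proof of Theorem 4

*Proof.* For $i\notin X$, define the *pull* of $X$ on $i$ as
$$a_i(X)=\sum_{j\in X}\max(-q_{ij},0).$$
For $Y=\{j\in X:q_{ij}<0\}$, we have $0<C(Y\cup\{i\})=C(Y)+c_i-a_i(X)$. Hence $a_i(X)\le c_i+\mu(X)$. By Property 1, the later layers exert a pull of at most $2c_i$ on a head $i$.

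Keep each unit of each layer independently with probability $1/8$. The expected pull on a head $i$ from kept units in later layers is at most $c_i/4$. With probability at least $1/2$ it is at most $c_i/2$, independently of whether the unit of $i$ is kept. Discard every kept unit whose head fails this test. Discarding units cannot increase any pull.

Some outcome leaves at least $1/16$ of the units. Fix it. Let $X'_t$ be the surviving agents of layer $t$, and let $F_t\subseteq X'_t$ be given by Property 2. By Property 3, the set $F=\bigcup_tF_t$ has size $\Omega(N/\log N)$.

Suppose inductively that $F_1,\dots,F_{t-1}$ play $0$ in round $t$. The leaders in $X'_t$ complete the current actions of $F_t$ as in Property 2, and all other leaders play $0$. Every deviator now belongs to $X'_t\cup\dots\cup X'_r$.

- A follower in $F_t$ has $\Delta_i>c_i/2-c_i/2=0$.
- A follower in an earlier layer has $\Delta_i\ge c_i-c_i/2>0$.

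So $F_1,\dots,F_t$ play $0$ in the next round. The process ends after $r\le N$ rounds.

For the upper bound, divide the agents into $\lfloor N/2\rfloor$ pairs and at most one additional agent. Put $c_i=2$, put $q_{ij}=-3$ within each pair, and put $q_{ij}=0$ otherwise. Two paired followers that both deviate never stop. A leadable set therefore contains at most one agent from each pair. $\square$

## 5. LEADING BY EXAMPLE

The leaders in Theorems 1 and 4 deliberately play actions outside the optimum. We now determine how much is lost when they may not.

**Theorem 6.** *Every pairwise team has a set of $\lfloor\log_8N\rfloor$ agents that is leadable by example. For large $N$, some pairwise team has no such set of more than $8\lceil3\log_2N\rceil+8$ agents.*

*Proof.* Let $m=\lfloor\log_8N\rfloor\ge1$. Color a pair red if $q_{ij}\le-\max(c_i,c_j)/m$, and blue otherwise. A red clique on $2m+1$ agents would have cost at most
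$$\sum_ic_i-\sum_{\{i,j\}}\frac{c_i+c_j}{2m}=0,$$
which is impossible. The Erdős–Szekeres bound [6] gives $R(2m+1,m)\le2^{3m}\le N$, so there is a blue clique $F$ of size $m$.

Order $F$ by decreasing $c_i$. If the leaders and the first $t-1$ followers play $0$, then each of the first $t$ followers has $\Delta_i\ge c_i-(m-1)c_i/m>0$. By induction, all followers play $0$ after $m$ rounds.

For the second claim, put $s=\lceil3\log_2N\rceil$ and $m=8s+9$. Draw a random graph on $\{1,\dots,N\}$ with edge probability $1/2$. It has an $s$-clique with probability at most $N^s2^{-s(s-1)/2}=o(1)$. By Hoeffding's inequality, the probability that some $m$ vertices span fewer than $m(m-1)/8=m(s+1)$ edges is at most $N^me^{-m(m-1)/16}=o(1)$. Fix a graph for which neither event occurs.

Let $w_i=(2s)^{-i}$ and $c_i=sw_i$. For $i<j$, put $q_{ij}=-w_i$ if the vertices are adjacent, and $q_{ij}=N^2$ otherwise. A set containing a non-edge has positive cost. A nonempty clique has fewer than $s$ members, so charging each edge to its smaller endpoint shows that its cost is positive too.

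Let $|F|\ge m$. By the edge count, some $i\in F$ has a set $A\subseteq F$ of at least $s+1$ neighbors with larger indices. Start with $Y_1=\{i\}$, and let $Y_t$ be the deviators in round $t$ when the leaders play $0$.

An agent that sees a deviating non-neighbor responds with $0$. So every member of $Y_{t+1}$ is equal or adjacent to every member of $Y_t$. In particular, for $j\in Y_t$, all interaction terms in $\Delta_j(Y_{t+1})$ are negative.

For $j\in A$, we have $\Delta_j(Y_1)=sw_j-w_i<0$, so $A\subseteq Y_2$. The following two implications then alternate forever.

- If $i\in Y_t$ and $A\subseteq Y_{t+1}$, then $\Delta_i(Y_{t+1})\le sw_i-(s+1)w_i<0$, so $i\in Y_{t+2}$.
- If $A\subseteq Y_t$ and $i\in Y_{t+1}$, then $\Delta_j(Y_{t+1})\le sw_j-w_i<0$ for each $j\in A$, so $A\subseteq Y_{t+2}$.

The team never reaches the optimum. $\square$

This construction has exponentially large spread. At order 3, small integer payoffs give an even larger separation. Take
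$$C(Y)=|Y|\bigl(2(|Y|-2)^2+1\bigr).$$
One, two and three deviators cost $3$, $2$ and $9$, respectively. Thus any two deviating followers form a fixed point when the leaders play $0$. Only one follower can be led by example, while Theorem 1 leads $\Omega(N/\log N)$ in one round.

## 6. LEADING IN OTHER SETTINGS

### 6.1 More Than Two Actions

The restriction on the number of actions cannot simply be dropped. With $N$ actions, let each agent either play $0$ or name another agent. Naming someone costs 2, and each pair that names one another receives a rebate of 3. This payoff is pairwise, yet any two followers can be trapped.

At order 3, a third action already rules out a guarantee of $N^{1-o(1)}$ followers.

**Proposition 7.** *For large $N$, there is a team of order 3 with three actions per agent, a unique optimum, and polynomially bounded integer payoffs, in which every leadable set has size $O(N^{5/6})$.*

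*Proof.* The actions are $0,+1,-1$. Let $x$ be the number of nonzero actions and $z$ the sum of the actions. Let $\beta$ be the least even integer at least $3N^{2/3}$, and put $B=\beta^2/4$ and $w=z+\beta$. Define
$$C=xw^2-2Bz-2Nx.$$
This cost has order 3 and vanishes when $x=0$. If $1\le x\le\beta/4$, then $|z|\le x$ gives $C\ge x(\beta^2/16-2N)>0$. If $x>\beta/4$, minimizing over $w$ gives
$$C\ge2B\beta-B^2/x-2N^2\ge\beta^3/4-2N^2>0.$$

Now let $x$ and $w$ describe the agents other than a given follower, and put $X=x+1\le N$. The better of the follower's two nonzero actions changes the cost, relative to action $0$, by
$$w^2+X-2N-2|Xw-B|\le w^2-N-2|Xw-B|.$$

Suppose that $X\ge\beta^2/\sqrt N$. If $w^2<N$, the change is negative. Otherwise $X|w|\ge4B$. Also $X\ge2\beta$, so $|w|\le X+\beta\le3X/2$. Hence $2|Xw-B|\ge\frac32X|w|\ge w^2$, and the change is again negative.

So if there are at least $\beta^2/\sqrt N=O(N^{5/6})$ followers and all start with nonzero actions, they play nonzero actions forever. $\square$

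### 6.2 Followers That Take Turns

For two-action pairwise teams, the gap in Theorem 4 disappears if the designer can also schedule the followers.

**Proposition 8.** *Suppose that followers revise their actions one at a time, in an order chosen by the designer, and that leaders may move between revisions. Then every pairwise team has a leadable set of $\lceil N/2\rceil$ agents, and this is best possible.*

*Proof.* For nonempty $U$, the quantities $2c_i+\sum_{j\in U\setminus\{i\}}q_{ij}$, for $i\in U$, sum to $2C(U)>0$. We can therefore number the agents so that $2c_i+\sum_{j>i}q_{ij}>0$ for every $i$.

Color the agents with two colors, from last to first, so that
$$c_i+\sum_{j>i,\ \text{same color}}\min(q_{ij},0)+\sum_{j>i,\ \text{other color}}\max(q_{ij},0)>0.$$
This is possible because the values for the two choices of color sum to $2c_i+\sum_{j>i}q_{ij}$.

Let $F$ be the larger color class, revising in increasing order. Before follower $i$ revises, the leaders $j>i$ with $q_{ij}>0$ play $1$, and the other leaders play $0$. Earlier followers already play $0$, so the displayed inequality makes $i$ choose $0$. The paired team from Theorem 4 gives the upper bound. $\square$

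## 7. RELATED WORK

Stone *et al.* [14] introduced the problem of leading a best-response teammate. Agmon and Stone [2] gave an algorithm for a prescribed set of ad hoc agents, together with the impossibility result discussed above. We keep their dynamics with memory one, but choose the ad hoc agents and bound how many best responders can remain. We know of no earlier general guarantee in this model beyond a single follower.

The closest work outside ad hoc teamwork concerns target sets. Ackerman *et al.* [1] bound the number of seeds needed in monotone threshold processes, including bounds of about half the vertices for majority thresholds. Proposition 8 is an analogue for interactions of both signs. Como *et al.* [4] study the smallest set of players whose actions must be fixed to move a binary supermodular game to its greatest equilibrium. They prove NP-completeness and solve special cases. Both works rely on monotonicity, under which a leader loses nothing by holding the target action. Theorems 4 and 6 show that this fails badly without monotonicity.

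Rahn and Schäfer [13] study imposing strategies on some players of a polymatrix coordination game in order to guarantee a level of welfare. Fok *et al.* [5] bound the number of control nodes in XOR and majority-type Boolean networks with regular dependency graphs. In contrast, our interactions may be dense and arbitrarily signed, and the target is the exact optimum.

Our proofs use several established ideas. Step 1 of Lemma 2 applies the predictor of Haussler *et al.* [8] to a partial concept class, following Alon *et al.* [3]. Deriving a linear-size shattered set from an average-case condition is in the spirit of Mendelson and Vershynin [9]. Their theorem concerns bounded real-valued classes, whereas (R) requires every pattern to occur while all the corresponding incentives are positive. Inequality (2) is the method of Nisan and Szegedy [11], and Theorem 6 uses standard Ramsey and random graph arguments.

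## 8. CONCLUSIONS AND FUTURE WORK

In two-action teams with a unique optimum, low-order payoffs change how many best responders can be led. For fixed order $d\ge2$ and spread at most $W\in[2,2^N]$, the worst-case number for one round is $\Theta(N/\log W)$. For arbitrary pairwise payoffs, $\Omega(N/\log N)$ can be led in at most $N$ rounds, while the worst-case number for leading by example is $\Theta(\log N)$.

Several questions remain. We have not closed the gap between $N/\log N$ and $N/2$ for simultaneous followers with unlimited time, although Proposition 8 suggests that a constant fraction may be possible. We do not know whether the dependence on the spread can be removed at order 3 and above, or what happens in pairwise teams with three actions. Finally, Theorems 1 and 4 assert existence, and we have not given efficient algorithms for selecting the followers or computing the leaders' actions.
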